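# An Imry–Ma theorem for thermal quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum channel entropy principle models partially known dynamics by a thermal quantum channel. We study this channel on a lattice of finite-dimensional sites, when the known data are translation-invariant, finite-range expectation values measured on a full-rank product input. The input then acts as quenched disorder whose components need not commute, and we prove the Imry–Ma phenomenon for such disorder. In one and two dimensions, at every temperature including zero, the free energy density is differentiable in the input state, and its gradient is continuous in the couplings. Coexisting phases therefore exert the same torques on the input. Differentiability can fail in three dimensions. With a continuous symmetry, the linear response to input perturbations that are odd under the symmetry vanishes in up to four dimensions. The proofs rest on a linear-response bound for rare fluctuations of a quantum input.

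---

Jaynes' principle turns a few expectation values into a Gibbs state, and much of statistical mechanics concerns what that state does in a large system. Faist and Khatri recently formulated the corresponding principle for dynamics [1,2] (see also [3]). Among all channels that reproduce some measured input–output correlations, they select the one with the largest channel entropy [4]. They determine its form and recover it from a microcanonical argument on many copies of a system. They propose this *thermal quantum channel* as a model of many-body dynamics, and point to an extension of the many-body theory of thermal states as an open direction.

Here, we ask which phase transitions a thermal channel can have. The answer differs from that for Gibbs states. A channel cannot alter the reference system that purifies its input, so this system stays frozen while the output equilibrates around it. For a classical reference this is quenched disorder, in the constrained-ensemble form introduced by Morita [5]. For a quantum reference it is disorder whose components do not commute.

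Imry and Ma predicted that quenched disorder rounds first-order transitions in dimension $d\le2$ and prevents continuous symmetry breaking in $d\le4$ [6]. Aizenman and Wehr proved this for classical spins [7], and Aizenman, Greenblatt and Lebowitz for quantum spins [8]. Dario, Harel and Peled obtained general rates for Gaussian disorder [9], and sharper results are known for the random-field Ising model [10]. In all these works the disorder is a classical random variable, and the proofs study the free energy of a sample. A quantum input has no samples. Its free energy is not an average, and is not even linear in the input state.

Our main result is that the Imry–Ma phenomenon nevertheless holds, for every full-rank product input and every translation-invariant, finite-range coupling. We assume no commutativity, monotonicity or continuous distribution.

We first fix the setting and state the results. Examples and an outline of the method follow. The Appendix contains complete proofs.

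*Setting.*— Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$ and $N=L^d$. Each site $x$ carries a finite-dimensional input $A_x$, output $B_x$ and reference $R_x\simeq A_x$. Fix a full-rank state $\phi$ on one reference site, with purification $|\phi\rangle_{AR}=\phi_R^{1/2}\sum_i|i\rangle|i\rangle$, and write $\phi_\Lambda=\phi^{\otimes\Lambda}$. The map
$$\mathcal N\mapsto\omega=\mathcal N(\phi_{AR}^{\otimes\Lambda})$$
is a bijection from channels $A\to B$ to states on $BR$ with $\omega_R=\phi_\Lambda$. We write $\omega(O)=\operatorname{tr}(\omega O)$.

An *extensive observable* is a sum $H=\sum_xh_x$ of the translates of a Hermitian operator $h$, which acts on $BR$ in a cube of fixed size. The partial information consists of constraints
$$\omega(H^j)=Nq_j,\qquad j=1,\dots,J,\tag{1}$$
on extensive observables. In the notation of Ref. [1], $C^j=\phi_\Lambda^{1/2}H^j\phi_\Lambda^{1/2}$. A *thermal channel* maximizes
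$$S(\mathcal N)=\min_{\rho_{AR}}S(B|R)_{\mathcal N(\rho_{AR})}$$
subject to (1). The minimum runs over all inputs, including entangled ones.

For a temperature $T\ge0$, define
$$P(\rho)=\max_{\omega:\ \omega_R=\rho}\big[\,T\,S(B|R)_\omega-\omega(H)\,\big],\qquad p(h,T,\phi)=\lim_{L\to\infty}\frac{P(\phi_\Lambda)}N .\tag{2}$$
The limit exists (Appendix A). We call $p$ the *pressure*; it is minus the free energy density. A channel is *$\varepsilon$-thermal* if its state $\omega$ comes within $\varepsilon N$ of the maximum $P(\phi_\Lambda)$. This notion includes every coexisting phase, since boundary conditions cost only $\varepsilon=O(1/L)$.

*Main technical results.*— We first show that (2) governs the thermal channel, although $S(\mathcal N)$ involves a worst-case input. Put
$$s(q)=\inf_{\mu\in\mathbb R^J}\Big[p\Big(\sum_j\mu_jh^j,1,\phi\Big)+\mu\cdot q\Big].$$

**Theorem 1.** *In any dimension, let $q$ lie in the interior of the set where $s$ is finite, and let $\mu$ attain the infimum. For large $L$ the constraints (1) are feasible. Every sequence of thermal channels $\mathcal T_L$ satisfies $S(\mathcal T_L)/N\to s(q)$ and is $o(1)$-thermal for $H=\sum_j\mu_jH^j$ and $T=1$.*

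From now on, rescale so that $\|h\|\le1$ and $T\le1$. Constants $C$ depend only on $d$, the range of $h$, the local dimensions and $\phi$. Let
$$w(u)=\big[\log\log(16+1/u)\big]^{-1/2},$$
which tends to zero as $u\to0$. For Hermitian $X$ on one reference site, we call $i[H,X_x]$ a *torque*. It measures the response of the energy to a rotation of the input at $x$.

**Theorem 2.** *Let $d\le2$ and let $\phi$ have full rank. For every $h$ and $T$ there is a traceless Hermitian operator $\Gamma=\Gamma(h,T,\phi)$ with the following properties.*

*(i) For every state $\phi'$, with $u=\|\phi'-\phi\|$,*
$$\big|p(h,T,\phi')-p(h,T,\phi)-\operatorname{tr}\Gamma(\phi'-\phi)\big|\le C\,u\,w(u).$$

*(ii) $\|\Gamma(h,T,\phi)-\Gamma(h',T',\phi)\|\le C\,w(\|h-h'\|+|T-T'|)$.*

*(iii) For $\|X\|\le1$, every $\varepsilon$-thermal channel satisfies*
$$\Big|\frac1N\sum_x\omega(i[H,X_x])-\operatorname{tr}\big(\Gamma\,i[\phi,X]\big)\Big|\le C\,w(\varepsilon+1/L).$$

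Now suppose there is a conserved on-site charge $Q=Q^B+Q^R$. By this we mean that $h$ commutes with the sum of the $Q_x$ over its support, and that $[Q^R,\phi]=0$. Call an operator on a reference site *odd* if conjugation by $e^{iQ^R}$ reverses its sign. Constants may now also depend on $Q$.

**Theorem 3.** *Let $d\le4$, let $\phi$ have full rank, and let $Q$ be conserved. For odd Hermitian $\delta$ and $X$ of norm at most one, the following hold.*

*(i) $|p(h,T,\phi+t\delta)-p(h,T,\phi)|\le C|t|\,w(|t|)$ for small $t$.*

*(ii) Every $\varepsilon$-thermal channel satisfies $\big|N^{-1}\sum_x\omega(i[H,X_x])\big|\le C\,w(\varepsilon+1/L)$.*

Theorem 2 restricts first-order transitions in the other parameters too. Ordinarily, a phase boundary shifts when an external condition changes. Here it cannot shift with the input.

**Corollary 4.** *Let $d\le2$. Let $(h_\mu,T_\mu)$ depend affinely on a real parameter $\mu$, and let $\phi_t$ be a differentiable path of full-rank states. Suppose that the slope of $\mu\mapsto p(h_\mu,T_\mu,\phi_t)$ jumps by at least $\Delta>0$ at $\mu_c(t)$, where $\mu_c$ is continuous. Then $\mu_c$ is constant.*

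A coupling to the input, however weak, also suppresses jumps of observables on the output alone.

**Corollary 5.** *Let $d\le2$, $T>0$ and $H=H_0+\lambda\sum_xY_xW_x$ with $\lambda>0$. Here $H_0$ and the local observables $Y_x$ act on $B$, $W_x$ acts on $R_x$, and $\|Y\|,\|W\|\le1$. If $[W,\phi]\ne0$, then the values of $N^{-1}\sum_x\omega(Y_x)$ in any two $o(1)$-thermal sequences differ by at most*
$$\frac{8\lambda}{T\,\|[W,\phi]\|_1}+o(1).$$

The bound vanishes as $\lambda\to0$, although at $\lambda=0$ the jump can be of order one.

*Examples.*— Write $\sigma^a$ and $\tau^a$ for the Pauli matrices on output and reference qubits. Take $\phi=\operatorname{diag}(1-\zeta,\zeta)$ with $0<\zeta<1/2$.

First let $d=2$ and
$$H=-\sum_{\langle xx'\rangle}\sigma^3_x\sigma^3_{x'}-\lambda\sum_x\sigma^3_x\tau^1_x,\qquad\lambda>0 .$$
The torque for $X=\tau^2$ is $2\lambda\sigma^3\tau^3$. Conjugation by $\sigma^1\tau^3$ at every site preserves $H$ and $\phi$ and reverses this torque, so its density vanishes by Theorem 2(iii). Since $\sigma^3=\sigma^3\tau^3+\sigma^3(1-\tau^3)$, every $o(1)$-thermal channel has magnetization at most $2\zeta+o(1)$ in absolute value, at every temperature. An exactly pure input leaves the ordered Ising phase intact, while an almost pure one almost entirely removes its magnetization.

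Next let $d=3$ or $4$ and
$$H=-\sum_{a=1,2}\Big(\sum_{\langle xx'\rangle}\sigma^a_x\sigma^a_{x'}+\lambda\sum_x\sigma^a_x\tau^a_x\Big).$$
At $\lambda=0$ this is the quantum XY model, which orders at low temperature [11]. For $\lambda>0$, take $Q=\frac\pi2(\sigma^3+\tau^3)$ and $X=\tau^2$. Theorem 3 then bounds the density of $\sigma^1$ by $2\zeta+o(1)$.

If $h$ and $\phi$ are diagonal in the same basis of $R$, dephasing $R$ cannot decrease the objective in (2). Then $P$ is the usual quenched average of $T\log Z$. Theorem 2 shows that in two dimensions this pressure is differentiable in the probabilities of any i.i.d. disorder with finitely many values, as long as these probabilities are positive. This covers dilution and two-valued bonds or fields.

Theorem 2 fails in $d=3$. Replace $\tau^1$ by $\tau^3$ in the first example and let $\phi_t=(1+t\tau^3)/2$. At $t=0$ this is the Ising model in a symmetric two-valued random field. For small $\lambda$ and $T$, its plus phase has mean magnetization $m>1/2$ [12]. Resetting each field to $+1$ with probability $t$ produces the input $\phi_t$ and lowers the energy density by at least $\lambda(2m-1)t$. Lemma 6(c) below and symmetry give $p(\phi_t)\ge p(\phi_0)+\lambda(2m-1)|t|$.

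*Methods and main technical advances.*— Shift the input by $t=\kappa/\sqrt n$ on a box of $n=\ell^d$ sites. For fixed large $\kappa$, this imitates a rare fluctuation of the unshifted input. We prove that, at most length scales, the free energy responds linearly to the shift, with the slope of the surrounding phase (Proposition 7). Two phases with different slopes would then disagree by an amount of order $\kappa\ell^{d/2}$. Cutting out the box shows that they disagree by at most $C\ell^{d-1}$, and twisting improves this to $C\ell^{d-2}$ for phases related by a continuous symmetry.

This comparison is that of Refs. [6,7], and the selection of a good scale is close in spirit to Refs. [9,13]. The new ingredient is the linear-response bound for a quantum input. For changes of populations, we show that the nonlinearity of $P$ is controlled by a Dirichlet form. For rotations, we construct a Lindbladian that detects the rare fluctuation and undoes it, and use that no operation on the reference can decrease $S(B|R)$.

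*Discussion.*— On a lattice, thermal channels behave like disordered systems. Trace preservation, which distinguishes them from Gibbs states, rules out collective behavior that Gibbs states display in the same dimensions. It also provides a model of noncommuting disorder that is accessible to rigorous analysis.

The results have definite limits. We treat constraints measured on one product input, and not constraints imposed for all inputs at once. Transitions to which the input is insensitive can survive, as in an output that is not coupled to the input. We do not claim that the rate $w$ is optimal, that $\Gamma$ is continuous in $\phi$ at degenerate spectra, or that Theorem 3 fails in five dimensions.

## Appendix: Technical statements and proofs

### A. Cutting, gluing and measuring

For a region $D$, define $P_D$ as in (2), using the terms of $H$ supported in $D$. Extend $P$ homogeneously to positive operators. We use the standard consequences of strong subadditivity [14]: conditional entropy is concave, subadditive, and nondecreasing under channels on the conditioning system.

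**Lemma 6.**

*(a) $P$ is concave. At $\phi_\Lambda$ there is a translation-invariant maximizer $\omega$. There is also a translation-invariant Hermitian $F$ on $R$ such that $P(\rho)\le\operatorname{tr}F\rho$ for all $\rho\ge0$, with equality at $\phi_\Lambda$.*

*(b) For states $\sigma,\rho$ on disjoint regions $D,D'$, the difference $|P_{D\cup D'}(\sigma\otimes\rho)-P_D(\sigma)-P_{D'}(\rho)|$ is at most the number of terms of $H$ meeting both regions.*

*(c) For a state $\omega'$ and an instrument $\{\mathcal I_i\}$ on $R$ with sum $\mathcal I$,*
$$\sum_iP(\mathcal I_i(\omega'_R))\ge T\,S(B|R)_{\omega'}-\omega'(\mathcal I^\dagger H).$$

*(d) For one-site states $\sigma,\sigma'\ge c\mathbb 1$ and any state $\rho$ on the other sites, $|P(\sigma\otimes\rho)-P(\sigma'\otimes\rho)|\le C\|\sigma-\sigma'\|/c$.*

*Proof.* (a) Concavity is inherited from $S(B|R)$. Take a maximizer and a supergradient at the interior point $\phi_\Lambda$, and average both over translations.

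(b) Product states give one inequality. The other follows from $S(B_DB_{D'}|R_DR_{D'})\le S(B_D|R_D)+S(B_{D'}|R_{D'})$.

(c) Use the post-measurement states as trial states. Their average conditional entropy is $S(B|RI)\ge S(B|R)_{\omega'}$, where $I$ records the outcome.

(d) With $v=\min(1,\|\sigma-\sigma'\|/c)$, we have $\sigma'=(1-v)\sigma+v\sigma''$ for some state $\sigma''$. Apply (c) to the channel that resets the site to $\sigma''$ with probability $v$, which changes $H$ by at most $Cv$ in norm. Then exchange $\sigma$ and $\sigma'$. ∎

Tiling by boxes $b$ of side $\ell$ and using (b) shows that $p$ exists, and that
$$\big|P_b(\phi^{\otimes b})/\ell^d-p\big|\le C\|h\|/\ell,\qquad\big|P(\phi_\Lambda)/N-p\big|\le C\|h\|/L.\tag{3}$$

The operator $F$ is the Lagrange multiplier for trace preservation, and plays the role of the operator free energy of Ref. [1]. For a Lindbladian $\mathcal L$ on $R$, apply (c) to $e^{v\mathcal L}$, bound the left side using (a), and differentiate at $v=0$. This gives
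$$-\operatorname{tr}\big[F\,\mathcal L(\phi_\Lambda)\big]\le\omega(\mathcal L^\dagger H).\tag{4}$$

### B. Linear response to rare fluctuations

We use two kinds of families through $\phi$.

- *Populations:* $\phi_t=\phi+t\delta$, with $\delta$ traceless, $[\delta,\phi]=0$ and $\|\delta\|\le1$.
- *Rotations:* $\phi_t=e^{-itX}\phi e^{itX}$, with $\|X\|\le1$. Here we put $\delta=i[\phi,X]$.

With $F$ and $\omega$ from Lemma 6(a), define the slope $\alpha$ and the response of a box $b$ by
$$\alpha=\operatorname{tr}F\big(\delta_0\otimes\phi^{\otimes(\Lambda\setminus0)}\big),\qquad G_b(t)=P\big(\phi_t^{\otimes b}\otimes\phi^{\otimes(\Lambda\setminus b)}\big)-P(\phi_\Lambda).$$
Lemma 6(a,d) gives $|\alpha|\le C$. In this section, constants depend on $\phi$ only through a lower bound on its smallest eigenvalue.

**Proposition 7.** *Let $\kappa\ge1$, let $b_j$ be a box of side $2^j$, and put $n_j=2^{jd}$ and $t_j=\kappa/\sqrt{n_j}$. There are constants $c,C_0>0$ such that, in any dimension, for either family and either sign,*
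$$\sum_j\Big(\frac{G_{b_j}(\pm t_j)}{\pm n_jt_j}-\alpha\Big)^2\le e^{C_0\kappa^2},$$
*where the sum runs over all $j$ with $t_j\le c$ and $2^{j+2}\le L$.*

*Proof.* Fix the sign and absorb it into $t_j$. An additive error of $e^{C\kappa^2}$ in $G_{b_j}$ is harmless, because $\sum_j1/n_j<\infty$.

We use one Hilbert space fact twice. Suppose that vectors $u_j$ satisfy
$$|\langle u_i,u_j\rangle|\le e^{C\kappa^2}2^{-|i-j|/2}.\tag{5}$$
Their Gram matrix then has norm at most $e^{C'\kappa^2}$. So for any linear functional of norm at most $C$, the squared moduli of its values on the $u_j$ sum to at most $e^{C''\kappa^2}$. To verify (5) we will use
$$n_i|t_it_j|\le\kappa^22^{-(j-i)/2}\quad(i\le j),\qquad|(1+z)^n-1|\le n|z|e^{n|z|}.\tag{6}$$

**Populations.** Work in a common eigenbasis of $\phi$ and $\delta$. Let $y=(y_x)$ be i.i.d. with law $\phi$, and let $\mathbb E_x$ denote the average over $y_x$. Put $f(y)=\langle y|F|y\rangle$ and $\eta_x=\delta(y_x)/\phi(y_x)$. The variable $\eta_x$ is bounded and has mean zero. For a real function $k(y)$, viewed also as a diagonal operator, define
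$$\mathcal D(k)=\sum_x\mathbb E(k-\mathbb E_xk)^2,\qquad\|k\|_+^2=\mathbb Ek^2+\mathcal D(k).$$

*Step 1: $P$ is linear up to $\mathcal D$.* We claim that
$$0\le\mathbb E[k^2f]-P(k^2\phi_\Lambda)\le C\,\mathcal D(k).\tag{7}$$
The left inequality is Lemma 6(a). For the right one, apply Lemma 6(c) to the Kraus operators $\sqrt v\,k$ and $\sqrt{1-vk^2}$. Bound $P((1-vk^2)\phi_\Lambda)$ by Lemma 6(a) and let $v\to0$. This yields
$$\mathbb E[k^2f]-P(k^2\phi_\Lambda)\le\omega\big(kHk-\tfrac12\{k^2,H\}\big).$$

Write $h_x=\sum_{y,y'}h_{x,yy'}\otimes|y\rangle\langle y'|$. Only pairs $y,y'$ that agree outside the support of $h_x$ occur. In the last display, each such term is multiplied by $-\frac12(k(y)-k(y'))^2$. By Cauchy–Schwarz,
$$\big|\omega(h_{x,yy'}\otimes|y\rangle\langle y'|)\big|\le\sqrt{\phi_\Lambda(y)\phi_\Lambda(y')}.$$
The contribution of $h_x$ is therefore at most $C$ times the mean conditional variance of $k$, given the variables outside the support of $h_x$. The Efron–Stein inequality on that support, summed over $x$, proves (7).

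*Step 2: one site has bounded influence.* Let $g_x=\mathbb E_x[\eta_xf]$, so that $\mathbb Eg_x=\alpha$. Suppose that $k$ does not depend on $y_0$. Apply (7) to $k$ and to $k\sqrt{1+c\eta_0}$, with $c$ small enough that $1+c\eta_0\ge1/2$. Both Dirichlet forms are at most $\|k\|_+^2$. The two inputs differ only in their tensor factor at site $0$, so by Lemma 6(b) their values of $P$ differ by at most $C\,\mathbb Ek^2$. Hence $|\mathbb E[k^2g_0]|\le C\|k\|_+^2$. Taking $k=1\pm u/\|u\|_+$ and subtracting gives
$$|\mathbb E[u\,g_0]|\le C\|u\|_+\tag{8}$$
for every $u$ that does not depend on $y_0$.

*Step 3: different scales are almost orthogonal.* Put $M^D_t=\prod_{x\in D}(1+t\eta_x)$. The shifted input is $M^b_t\phi_\Lambda$, and $\mathcal D\big(\sqrt{M^b_t}\big)\le C|b|t^2$. By (7),
$$G_{b_j}(t_j)=\int_0^{t_j}\sum_{x\in b_j}\mathbb E\big[g_xM_t^{b_j\setminus x}\big]\,dt+O(\kappa^2)=n_jt_j\big(\alpha+\mathbb E[g_0u_j]\big)+O(\kappa^2).$$
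The second equality uses translation invariance. The function $u_j$ is the average of $M_t^{b\setminus0}-1$ over $t$ between $0$ and $t_j$ and over the translates $b$ of $b_j$ that contain $0$.

With $z=tt'\,\mathbb E\eta_0^2$ and $n=|D\cap D'|$, independence gives
$$\langle M^D_t-1,M^{D'}_{t'}-1\rangle_+=(1+z)^n-1+nz(1+z)^{n-1}.$$
By (6), the $u_j$ satisfy (5). Together with (8), this proves the proposition for populations.

**Rotations.** Rotating $R$ preserves $S(B|R)$. Using the rotated $\omega$ as a trial state, we obtain, for any set $D$,
$$G_D(t)\ge t\,|D|\,\omega(i[H,X_0])-C|D|t^2.\tag{9}$$
For $D=\{0\}$, comparison with Lemma 6(a) for both signs of $t$ shows that $\alpha=\omega(i[H,X_0])$. So (9) is the required lower bound on $G_{b_j}$.

For the upper bound, write $b,n,t$ for $b_j,n_j,t_j$. For real $\theta$, define
$$k_\theta=\phi^{1/2+i\theta}e^{itX}\phi^{-1/2-i\theta},\qquad K_\theta=k_\theta^{\otimes b},\qquad M_\theta=K_\theta^\dagger K_\theta .$$
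Direct multiplication gives
$$k_\theta\phi k_\theta^\dagger=\phi,\qquad m_\theta:=k_\theta^\dagger k_\theta=\phi^{-1/2+i\theta}\phi_t\,\phi^{-1/2-i\theta}.$$
Thus $\operatorname{tr}\phi m_\theta=1$, and $m_\theta=\mathbb 1+O(t)$ uniformly in $\theta$.

Let $d\nu=d\theta/\cosh\pi\theta$. This is a probability measure with
$$\int e^{i\xi\theta}d\nu=\frac1{\cosh(\xi/2)}.\tag{10}$$
Consider the matrix element between eigenvectors of $\phi^{\otimes b}$ with eigenvalues $a$ and $a'$, and put $\xi=\log(a/a')$. Since $(a+a')/(2\sqrt{aa'})=\cosh(\xi/2)$, Eq. (10) gives
$$\int\tfrac12\{M_\theta,\phi^{\otimes b}\}\,d\nu=\phi_t^{\otimes b}.$$
The Lindbladian $\mathcal L=\int\big(K_\theta(\cdot)K_\theta^\dagger-\frac12\{M_\theta,\cdot\}\big)d\nu$ therefore satisfies
$$\mathcal L(\phi_\Lambda)=\phi_\Lambda-\phi_t^{\otimes b}\otimes\phi^{\otimes(\Lambda\setminus b)}.$$
By Lemma 6(a) and (4),
$$G_b(t)\le\omega(\mathcal L^\dagger H)=\int\operatorname{Re}\,\omega\big(M_\theta(K_\theta^{-1}HK_\theta-H)\big)\,d\nu .\tag{11}$$

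Let $X^\theta=\phi^{1/2+i\theta}X\phi^{-1/2-i\theta}$ and $Z^\theta_x=i[H,X^\theta_x]$. Then $\|Z_x^\theta\|\le C$, and in operator norm
$$K_\theta^{-1}HK_\theta-H=t\sum_{x\in b}Z^\theta_x+O(nt^2).$$
Also $\omega(M_\theta^2)=(\operatorname{tr}\phi m_\theta^2)^n\le e^{C\kappa^2}$. By Cauchy–Schwarz, the remainder contributes at most $e^{C\kappa^2}$ to (11).

In the remaining term, write $M_\theta=1+(M_\theta-1)$. By (10), the Hermitian part of $\int X^\theta d\nu$ is $X$, so the term $1$ contributes exactly $nt\alpha$. Translation invariance now gives
$$G_{b_j}(t_j)\le n_jt_j\Big(\alpha+\int\operatorname{Re}\,\omega(u_{j,\theta}Z^\theta_0)\,d\nu\Big)+e^{C\kappa^2}.$$
Here $u_{j,\theta}$ is the average of $M_\theta-1$ over the translates of $b_j$ that contain $0$.

Use the inner product $\langle u,u'\rangle=\omega(u^\dagger u')$. For boxes $b,b'$ at scales $i,j$, the product form of $\omega_R$ gives
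$$\langle M_\theta-1,M'_\theta-1\rangle=(\operatorname{tr}\phi\,m_\theta m'_\theta)^{|b\cap b'|}-1,\qquad\operatorname{tr}\phi\,m_\theta m'_\theta=1+O(t_it_j).$$
By (6), the $u_{j,\theta}$ satisfy (5) for each $\theta$. Hence $\sum_j|\omega(u_{j,\theta}Z_0^\theta)|^2\le e^{C\kappa^2}$. Integrating over $\theta$ with Jensen's inequality, and combining with (9), completes the proof. ∎

### C. Proofs of Theorems 2 and 3

It suffices to treat small values of the argument of $w$, since all the quantities involved are bounded.

**Choosing a scale.** Given small $u$, put $m=\lfloor\frac18\log_2(1/u)\rfloor$ and define $\kappa$ by $e^{C_0\kappa^2}=\sqrt m$. Then $1/\kappa\le Cw(u)$. Consider two systems, on tori of side at least $1/u$. By Proposition 7, some common $j\in\{m+1,\dots,2m\}$ makes the summand at most $Cm^{-1/2}$ for both systems and both signs. With $\ell=2^j$, $n=\ell^d$ and $t=\kappa\ell^{-d/2}$, both systems satisfy
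$$\Big|\frac{G_b(\pm t)}{\pm nt}-\alpha\Big|\le Cw(u).\tag{12}$$
Since $\ell\le u^{-1/4}$, we also have $u/t\le\sqrt u$ for $d\le4$.

**Integrating the slope.** Along either family, $v\mapsto P(\phi_v^{\otimes\Lambda})$ is Lipschitz by Lemma 6(d). At each $v$, Lemma 6(a) gives a smooth function that touches it from above and has derivative $N\alpha_L(\phi_v)$. Here $\alpha_L(\phi_v)$ is the slope with base state $\phi_v$ on the torus of side $L$. Hence
$$\frac{P(\phi_t^{\otimes\Lambda})-P(\phi_\Lambda)}N=\int_0^t\alpha_L(\phi_v)\,dv.\tag{13}$$

**Proof of Theorem 2.** Take two systems whose parameters $(h,T,\phi)$ differ by at most $u$. Use for both either the same $X$, or the same $\delta$ commuting with both base states. By Lemma 6(b),
$$G_b(t)=P_b(\phi_t^{\otimes b})-P_b(\phi^{\otimes b})+O(\ell^{d-1}).$$
The two values of $P_b$ change by at most $Cnu$ between the systems, by Lemma 6(d) and the definition of $P_b$. With (12), the slopes obey
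$$|\alpha-\alpha'|\le C\Big(w(u)+\frac{\ell^{d/2-1}}\kappa+\frac ut\Big)\le Cw(u),\tag{14}$$
because $d\le2$. Applying this to identical parameters on different tori shows that $\alpha_L$ converges as $L\to\infty$. The limit also obeys (14).

From here on, constants may also depend on the gaps between distinct eigenvalues of $\phi$. Every traceless Hermitian operator can be written as $\delta+i[\phi,X]$, with $\delta$ block diagonal and $X$ block off-diagonal with respect to the eigenspaces of $\phi$. The slope $\alpha_L$ is linear in the direction. Its limit is therefore represented by a traceless Hermitian operator $\Gamma$, and (14) gives (ii).

For (i), the inverse function theorem lets us write $\phi'=e^{-iX}(\phi+\delta)e^{iX}$, with $\delta$ and $X$ as above and of norm $O(u)$. Go from $\phi$ to $\phi+\delta$ along a population family, and then to $\phi'$ along a rotation. All states on the way are within $Cu$ of $\phi$. By (13) and (14),
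$$p(\phi')-p(\phi)=\operatorname{tr}\Gamma\big(\delta+i[\phi,X]\big)+O(u\,w(u)).$$
Since $\phi'-\phi=\delta+i[\phi,X]+O(u^2)$, this proves (i).

For (iii), let $a$ be the torque density of an $\varepsilon$-thermal state. Rotate this state at every site, as in (9), and use (3). For both signs of $t$,
$$ta\le p(\phi_t)-p(\phi)+C(\varepsilon+1/L+t^2).\tag{15}$$
Take $t=\pm\sqrt{\varepsilon+1/L}$ and apply (i). ∎

**Proof of Theorem 3.** Consider a family generated by an odd $\delta$ or an odd $X$, with base state $\phi'$ satisfying $\|\phi'-\phi\|\le u$. In the population case, $\delta$ commutes with both $\phi$ and $\phi'$. Choose $b$, $\ell$ and $t$ as in (12). Let $b^+$ be the concentric box of side $3\ell$. On $b^+$, replace $\phi'$ by $\phi$ and $\phi'_{\pm t}$ by $\phi_{\pm t}$. By Lemma 6(d), this changes $P$ by at most $Cun$.

Choose a $C/\ell$-Lipschitz function $\chi$ that equals $1$ on $b$ and $0$ outside $b^+$, and put $U_\pm=\bigotimes_xe^{\pm i\chi_xQ_x}$. Both unitaries preserve $S(B|R)$. Both exchange $\phi_t$ and $\phi_{-t}$ on $b$, and leave the rest of the input unchanged.

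By charge conservation, we may subtract a constant from $\chi$ when conjugating any single term $h_x$. The first-order changes cancel between the two signs, as in Pfister's proof of the Mermin–Wagner theorem [15]. Therefore
$$\big\|\tfrac12\big(U_+^\dagger HU_++U_-^\dagger HU_-\big)-H\big\|\le C\ell^{d-2}.$$
Twist a maximizer for one shifted input in both ways, and use the better result as a trial state for the opposite input. This gives $|G_b(t)-G_b(-t)|\le C\ell^{d-2}+Cun$. With (12) and $d\le4$,
$$|\alpha_L(\phi')|\le C\Big(w(u)+\frac{\ell^{d/2-2}}\kappa+\frac ut\Big)\le Cw(u)\qquad(L\ge1/u).\tag{16}$$

Now decompose a general odd $\delta$ as $\delta_c+i[\phi,X]$, with $\delta_c$ block diagonal and $X$ block off-diagonal. Both are odd, because $Q^R$ commutes with $\phi$. We have
$$\phi+t\delta=e^{-itX}(\phi+t\delta_c)e^{itX}+O(t^2).$$
Integrating (16) along the two families by (13), and using Lemma 6(d) for the remainder, proves (i). For any odd $X$, the same integration gives $|p(\phi_t)-p(\phi)|\le C|t|w(|t|)$ along its rotation family. Inserting this into (15) proves (ii). ∎

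### D. Proofs of the corollaries

**Corollary 4.** Write $p(\mu,t)=p(h_\mu,T_\mu,\phi_t)$, which is convex in $\mu$. Fix $t_0$ and put $\mu_0=\mu_c(t_0)$. By Theorem 2(i,ii), as $(\mu,t)\to(\mu_0,t_0)$, the difference $p(\mu,t)-p(\mu,t_0)$ equals a function of $t$ alone plus $o(|t-t_0|)$.

Suppose that $a=|\mu_c(t)-\mu_0|>0$. Consider symmetric second differences in $\mu$, centered at $\mu_c(t)$ with step $a/2$. That of $p(\cdot,t)$ is at least $\Delta a/2$. That of $p(\cdot,t_0)$ is $o(a)$, because the interval lies on one side of $\mu_0$ and the slope of a convex function has one-sided limits. The two second differences agree up to $o(|t-t_0|)$. Hence $a=o(|t-t_0|)$. So $\mu_c$ has zero derivative everywhere and is constant. ∎

**Corollary 5.** Let $\omega$ be $\varepsilon$-thermal. Put $\Delta_x=\|\omega_{BR_x}-\omega_B\otimes\phi\|_1$, with average $\bar\Delta$ over $x$. Since $\omega_R$ is a product state, the chain rule and Pinsker's inequality give
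$$I(B{:}R)\ge\sum_xI(B{:}R_x)\ge\tfrac12N\bar\Delta^2 .$$
Comparison with the trial state $\omega_B\otimes\phi_\Lambda$ gives $\frac12T\bar\Delta^2\le\lambda\bar\Delta+\varepsilon$. Thus $\bar\Delta\le2\lambda/T+o(1)$.

Take $X$ to be the sign of $i[\phi,W]$, so that $\operatorname{tr}(\phi\,i[W,X])=\|[W,\phi]\|_1$. The torque is $\lambda Y_x\,i[W,X]_x$, and
$$\big|\omega(Y_x\,i[W,X]_x)-\|[W,\phi]\|_1\,\omega(Y_x)\big|\le2\Delta_x .$$
By Theorem 2(iii), the torque densities of the two sequences agree up to $o(1)$. The bound follows. ∎

### E. Proof of Theorem 1

The function $s$ is concave, so it is continuous near $q$ and has a supergradient there. Hence the infimum is attained. For any channel that obeys (1), with $H=\sum_j\mu_jH^j$ and $T=1$,
$$S(\mathcal N)\le S(B|R)_\omega\le P(\phi_\Lambda)+N\mu\cdot q=N\big(s(q)+o(1)\big).\tag{17}$$
It suffices to construct feasible channels with $S(\mathcal N)\ge N(s(q)-o(1))$. For a thermal channel, both inequalities in (17) are then tight up to $o(N)$.

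**A block channel.** Fix $q'$ near $q$ and a box $b$ of side $\ell$. Let $s_b(q')$ be the largest value of $S(B|R)/\ell^d$ among states on $b$ with reference marginal $\phi^{\otimes b}$ and constraint densities $q'$. Fenchel duality and (3) give
$$s_b(q')\ge\inf_{\|v\|\le C/\ell}s(q'+v).$$
For large $\ell$ this is finite. Let $\mathcal N_b$ be an optimal block channel.

For an input state $\sigma$ on the block, let $f(\sigma)$ be the value of $S(B|R)$ when $\mathcal N_b$ acts on a purification of $\sigma$. In a Stinespring dilation, $f(\sigma)=-S(B|E)$, so $f$ is continuous and convex. Tile the torus with $M=\lfloor L/\ell\rfloor^d$ blocks. As in the additivity proof of Ref. [16], the chain rule and data processing show that, for any input $\rho$,
$$S(B|R)_{\mathcal N_b^{\otimes M}(\rho)}\ge\sum_{i=1}^Mf(\rho_i)\ge Mf(\bar\rho).\tag{18}$$
Here $\rho_i$ are the marginals of the input on the blocks, and $\bar\rho$ is their average.

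**Removing atypical inputs.** Let $E_a$ be a Hermitian basis of operators on the input of one block, with expectations $e_a$ in the state $\phi_A^{\otimes b}$. Let $\bar E_a$ be the average of $E_a$ over the blocks. Let $\Pi$ be the spectral projector of $\sum_a(\bar E_a-e_a)^2$ onto $[0,M^{-1/2}]$. This is a simple version of the approximate microcanonical subspace of Ref. [17].

Let $L\to\infty$ with $\ell$ fixed. By Markov's inequality, the product input passes the test $\Pi$ with probability $1-o(1)$. Every state supported on $\Pi$ has $\bar\rho=\phi_A^{\otimes b}+o(1)$.

Define a channel that first measures $\Pi$. It applies $\mathcal N_b^{\otimes M}$ on success and outputs the maximally mixed state on failure. Leftover sites always output the maximally mixed state. By (18) and concavity of conditional entropy, its channel entropy is at least $N(s_b(q')-o(1))$. By the gentle measurement lemma, its constraint densities equal $q'+O(1/\ell)+o(1)$.

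**Meeting the constraints exactly.** Apply this construction to the $2J$ points $q'$ obtained by changing one coordinate of $q$ by $\pm\gamma$. For small $\gamma$, then large $\ell$, then large $L$, the convex hull of the resulting densities contains $q$. A mixture of these channels therefore satisfies (1). The channel entropy is concave in the channel, so the mixture has entropy density at least $\min_{q'}s_b(q')-o(1)$. Letting $\ell\to\infty$ and then $\gamma\to0$ completes the proof. ∎
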